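# Alternate outputs of input-output Hamiltonian systems with and without dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the state dynamics of a nonlinear control system with independent inputs, and ask for all Hamiltonians and outputs that make it an input-output Hamiltonian system with dissipation near an equilibrium. First it is shown that such an output exists for every Hamiltonian whose Hessian at its minimum satisfies the strict Lyapunov inequality of the linearization. Next we consider undamped Hamiltonian systems at a nondegenerate energy minimum, with controllable linearization. Here the smooth solutions span a finite-dimensional space, whose dimension is bounded in terms of the controllability indices. For one input and $r=1,2,3,\dots$ degrees of freedom the bound is $1,3,6,13,25,54,\dots$, and it grows exponentially. It can be attained only if the natural frequencies are in the ratio $1:2:\cdots:r$. Linear systems with these frequencies do attain it, for $r\ge2$ by means of nonlinear outputs. Finally, in the same single-input setting, a second output is shown to force a second first integral of the unforced motion.

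## I. Hamiltonians and outputs of a given dynamics

Let the actuators of a system be fixed, so that its dynamics

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$

is given. All functions are smooth and, unless stated otherwise, are germs at $x=0$. We assume $f(0)=0$, write $A=Df(0)$ and $B=g(0)$, and assume $\operatorname{rank}B=m$.

Following [21], [22], the system (1) with output $y=C(x)\in\mathbb R^m$ is an *input-output Hamiltonian system with dissipation* (IOHD system) with Hamiltonian $H$ if

$$f(x)+g(x)u=[J(x)-R(x)]\big(\nabla H(x)-\nabla C(x)u\big)\quad\text{for all }u\in\mathbb R^m,\tag{2}$$

where $J=-J^T$ and $R=R^T\ge0$. Here $\nabla C$ is the $n\times m$ matrix with columns $\nabla C_i$. The matrix $J$ need not satisfy the Jacobi identity. This class extends the Hamiltonian control systems of [6], and is a state space counterpart of negative imaginary [14] and counterclockwise [2] systems. It is closed under positive feedback, so that each such output provides a port for energy shaping [13], [22], [23].

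It follows from (2) that $\dot H\le u^T\dot y$. Thus $\dot y$ is a passive output that can be integrated to a function of the state. The passive outputs belonging to a given storage function have a known parametrization; see [5]. Integrable ones are used for control in [4], [10], and are obtained under integrability conditions; see [3] for a recent account. In [22] it is observed that an alternate passive output need not integrate to an IOHD output, and that further passive outputs arise if $J$, $R$ and $H$ are changed while the dynamics is kept.

This suggests a question which, to our knowledge, has not been studied: *how many IOHD outputs does a given dynamics have?*

**Definition 1.1.** A pair $(H,C)$, normalized by $H(0)=0$ and $C(0)=0$, is an *IOHD pair* of (1) if (2) holds for some $J,R$. We identify a pair with the function
$$P(x,u)=H(x)-u^TC(x).$$
Let $F=(f+gu)^T\frac{\partial}{\partial x}$ denote differentiation along (1) for constant $u$. The pair is *lossless* if $FP=0$ for all $u$. The vector space of lossless pairs is denoted by $\mathcal L$.

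Note that $FP=\dot H-u^T\dot y$, so every IOHD pair satisfies $FP\le0$.

**Definition 1.2.** The system (1) is *conservative*, with $r=n/2$ degrees of freedom, if it has an IOHD pair $(H_0,C_0)$ with $R=0$ and $J$ constant and invertible, such that $H_0$ has a nondegenerate minimum at $0$.

A controllable linear conservative system with one input has $r$ evident lossless pairs, one for each mode. One might expect that there are never more. This is true for generic frequencies (Proposition 5.1), but false in general. The main result, Theorem 4.1 with Corollary 4.4, gives the exact maximum over all single-input conservative systems, linear or not, with controllable linearization. We begin with the strictly dissipative case, where the answer is of a different kind.

## II. The strictly dissipative case

For a linear system with $Q>0$ and $A^TQ+QA<0$, the Hamiltonian $\frac12x^TQx$ has the IOHD output $-B^TA^{-T}Qx$; cf. [14], [21]. For a nonlinear system with $J-R$ given and invertible, (2) requires the columns of $(J-R)^{-1}g$ to be gradients. This condition disappears locally if $J$ and $R$ may be redefined.

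For invertible $A$, let $\bar x(u)$ be the equilibrium near $0$ corresponding to a small constant input $u$.

**Proposition 2.1.** *Let $H(0)=0$ and $\nabla H(0)=0$, and let the Hessian $Q$ of $H$ at $0$ satisfy $Q>0$ and $A^TQ+QA<0$. Then $(H,C)$ is an IOHD pair if and only if*

$$\nabla H(\bar x(u))=\nabla C(\bar x(u))\,u\quad\text{for all small }u,\tag{3}$$

*and in that case one can take $R>0$. Such outputs $C$ exist. They all have the same steady-state characteristic*
$$C(\bar x(u))=\nabla\Phi(u),\qquad \Phi(u)=\int_0^1H(\bar x(su))\,\frac{ds}{s^2}.$$

*Proof.* Let $(H,C)$ be an IOHD pair. The function $FP(\cdot,u)\le0$ vanishes at $\bar x(u)$, hence so does its gradient. At that point the gradient equals $[D_x(f+gu)]^T\nabla_xP$. Since $A$ is invertible, (3) follows.

Conversely, assume (3). Choose a constant matrix $Z$ such that $[Z,\ A^{-1}B]$ is invertible, and introduce coordinates $(v,\zeta)$ by $x=\bar x(v)+Z\zeta$. Both $f+gv$ and $\nabla H-\nabla C\,v$ vanish at $\zeta=0$. By Hadamard's lemma there are smooth square matrices $\Gamma,\Xi$ with
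$$f+gu=\Gamma(x)\begin{bmatrix}\zeta\\u-v\end{bmatrix},\qquad \nabla H-\nabla C\,u=\Xi(x)\begin{bmatrix}\zeta\\u-v\end{bmatrix}.$$
Differentiation of (3) gives $\nabla C(0)=-QA^{-1}B$. Therefore $\Gamma(0)=A[Z,\ A^{-1}B]$ and $\Xi(0)=Q[Z,\ A^{-1}B]$. Hence (2) holds with $J-R:=\Gamma\Xi^{-1}$. At $0$ this matrix equals $AQ^{-1}$, whose symmetric part is negative definite.

For existence, note that $h(u):=H(\bar x(u))$ vanishes to second order. So $\Phi$ is smooth, $\nabla\Phi(0)=0$, and integration by parts gives $u^T\nabla\Phi-\Phi=h$. Thus $\nabla h=(\nabla^2\Phi)u$. In the coordinates $(v,\zeta)$, write $\frac{\partial H}{\partial\zeta}(v,0)=N(v)v$ and define
$$C(v,\zeta)=\nabla\Phi(v)+N(v)^T\zeta .$$
The derivatives of $H-u^TC$ with respect to $v$ and $\zeta$ vanish at $(v,\zeta)=(u,0)$, which is (3).

Finally, let $C$ satisfy (3), and put $c=C\circ\bar x$ and $\Psi=u^Tc-h$. Then $dh=u^Tdc$, so $\nabla\Psi=c$ and $\frac{d}{ds}\big(\Psi(su)/s\big)=h(su)/s^2$. Since $c(0)=0$, this gives $\Psi=\Phi$. ∎

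In particular, a port-Hamiltonian system with $R(0)>0$ has an integrable passive output near a nondegenerate minimum of its Hamiltonian, for that same Hamiltonian. Furthermore, whenever $A$ is Hurwitz the IOHD pairs span an infinite-dimensional space.

## III. Lossless pairs

For conservative systems the question reduces to determining $\mathcal L$.

**Proposition 3.1.** *Let (1) be conservative. Every IOHD pair is lossless. Conversely, every lossless pair whose Hamiltonian has positive definite Hessian at $0$ is an IOHD pair with $R=0$. Hence $\mathcal L$ is the linear span of the IOHD pairs.*

*Proof.* Let $P$ be an IOHD pair. Take a small closed ball around $0$, and $c>0$ smaller than the minimum of $H_0$ on its boundary. For small $u$, the part $\Omega_u$ of the ball where $H_0-u^TC_0\le c$ is compact, is invariant under the flow, and contains a fixed neighborhood of $0$. The flow preserves volume, so $\int_{\Omega_u}FP\,dx=0$. Since $FP\le0$, it vanishes on that neighborhood for small $u$. Being polynomial in $u$, it vanishes there for all $u$.

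Now let $P$ be lossless. The linear terms of $FP=0$ give $\nabla H(0)=0$, since $A$ is invertible. The quadratic terms give $QB=A^T\nabla C(0)$, with $Q$ the Hessian of $H$. If $Q>0$, then $\nabla C(0)$ has rank $m$, and we may use coordinates $(y,\zeta)$ with $y=C(x)$. Put
$$\eta=\frac{\partial H}{\partial y}-u,\qquad w=\frac{\partial H}{\partial \zeta},\qquad v=f+g\frac{\partial H}{\partial y},$$
so that $f+gu=v-g\eta$. Let the subscripts $1,2$ denote the $y$- and $\zeta$-components. Then $FP=0$ reads
$$\eta^T(v_1-g_1\eta)+w^T(v_2-g_2\eta)=0\quad\text{for all }\eta .$$
Thus $g_1=-g_1^T$, $v_1=g_2^Tw$ and $w^Tv_2=0$.

Since $Q>0$, the functions $(y,w)$ are also coordinates. With $M=\partial v_2/\partial w$, define
$$S(y,w)=\int_0^1s\,(M-M^T)(y,sw)\,ds .$$
Differentiating $w^Tv_2=0$ gives $M^Tw=-v_2$. Hence $Sw=\int_0^1\frac{d}{ds}[s\,v_2(y,sw)]\,ds=v_2$. So (2) holds in the coordinates $(y,\zeta)$ with $R=0$ and
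$$J=\begin{bmatrix}-g_1&g_2^T\\-g_2&S\end{bmatrix}.$$
The last statement follows by adding a large multiple of $(H_0,C_0)$ to a given lossless pair. ∎

The construction of $S$ is the familiar skew-gradient representation of a vector field with a first integral; see [15], and [11] for passive systems.

Next put $X_0=f$ and $\phi_0=H$. For $i\ge1$, let $X_i$ be the $i$-th column of $g$ and $\phi_i=-C_i$. Then $FP=0$ is equivalent to

$$X_a\phi_b+X_b\phi_a=0,\qquad 0\le a,b\le m.\tag{4}$$

This resembles Killing's equation, but with derivatives in only $m+1$ directions. If the Lie algebra generated by the $X_a$ has rank $n$ at $0$, then $C=0$ implies $H=0$. In that case $\dim\mathcal L$ is also the number of linearly independent *outputs*.

**Proposition 3.2.** *Let $f,g$ be real-analytic, and let the Lie algebra generated by $X_0,\dots,X_m$ have constant rank near $0$. The analytic lossless pairs form a finite-dimensional space if and only if this rank is $n$.*

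*Proof.* If the rank is less than $n$, Frobenius' theorem gives a nonconstant common first integral $I$ with $I(0)=0$. All pairs $(I^j,0)$, $j\ge1$, are lossless.

For rank $n$ we use two facts about a coherent $\mathcal D$-module on a complex manifold [9], [12], [18]. First, the functions vanishing on its characteristic variety are closed under the Poisson bracket. Second, if this variety lies in the zero section, then the germs of holomorphic solutions form a finite-dimensional space.

Apply this to the complexification of (4), and let $\sigma_a$ be the symbol of $X_a$. Wherever some $\sigma_a\ne0$, the equations $\sigma_a\phi_b+\sigma_b\phi_a=0$ force $\phi=0$. Thus all $\sigma_a$ vanish on the characteristic variety. So do their iterated Poisson brackets, which up to sign are the symbols of the iterated Lie brackets. By the rank condition the variety lies in the zero section near $0$. ∎

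Proposition 3.2 gives no bound on the dimension, and is not used below.

## IV. A sharp bound

In this section $(A,B)$ is controllable, with controllability indices $n_1\ge\dots\ge n_m$. No analyticity is assumed.

For $k\ge2$ put $d_i=n_i+1-k$. Form a list $M_k$ containing, for each $i$ with $d_i\ge0$, the entries
$$-d_i,\ -d_i+2,\ \dots,\ d_i .$$
Entries coming from different $i$ are regarded as distinct. Let $\kappa_k$ be the number of ways to choose $k$ entries of $M_k$ with sum $0$ or $1$, and let $\kappa=\sum_{k\ge2}\kappa_k$. Note that $\kappa_k=0$ for $k>n_1+1$.

Let $\mathcal L^0$ be the space of lossless pairs of the linearization $\dot x=Ax+Bu$. Let $\mathcal L_k^0$ consist of those for which $P$ is a homogeneous polynomial of degree $k$ in $(x,u)$.

**Theorem 4.1.** *Let (1) be smooth, with controllable linearization. Then $\mathcal L^0=\bigoplus_{k\ge2}\mathcal L^0_k$ and $\dim\mathcal L_k^0\le\kappa_k$, and*
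$$\dim\mathcal L\le\dim\mathcal L^0\le\kappa .$$
*For every choice of indices, $\dim\mathcal L=\kappa$ is attained by chains of integrators. If all $n_i$ are even, it is also attained by a linear conservative system.*

The proof uses the step responses of the linearization. Write $z=(x,u)$ and
$$\hat A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \gamma(t)=[\gamma_1(t),\dots,\gamma_m(t)]=e^{t\hat A}\begin{bmatrix}0\\I_m\end{bmatrix}.$$
By controllability the vectors $\gamma_i(t)$ span $\mathbb R^{n+m}$. We first show, by prolongation, that a lossless pair is determined by its Taylor series.

**Lemma 4.2.** *If $P\in\mathcal L$ vanishes to infinite order at $z=0$, then $P=0$.*

*Proof.* Let $Y_i=\partial/\partial u_i$. Both $F$ and $Y_i^2$ annihilate $P$, and hence so do the second-order operators
$$L_{is}=\operatorname{ad}_F^s(Y_i^2)=\sum_{j=0}^s\binom sj(\operatorname{ad}_F^jY_i)(\operatorname{ad}_F^{s-j}Y_i).$$
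The vector field $F$ vanishes at $z=0$ and has linear part $\hat Az$. Therefore $(\operatorname{ad}_F^jY_i)(0)=(-1)^j\gamma_i^{(j)}(0)$. The second-order symbol of $L_{is}$ at $0$ is thus the quadratic form
$$\xi\mapsto(-1)^s\frac{d^s}{dt^s}\big(\xi^T\gamma_i(t)\big)^2\Big|_{t=0}.$$
If all these forms vanish at some $\xi\in\mathbb C^{n+m}$, then $\xi^T\gamma(t)\equiv0$, and so $\xi=0$. By the Nullstellensatz, the ideal they generate contains all forms of some degree $N\ge2$.

Hence there are finitely many operators $\partial^\alpha L_{is}$, $|\alpha|=N-2$, whose symbols at $0$ are a basis of the forms of degree $N$. They remain a basis near $0$. So every derivative of $P$ of order $N$ is a linear combination, with smooth coefficients, of derivatives of lower order.

Along each ray from $0$, the derivatives of order less than $N$ therefore satisfy a homogeneous linear differential equation with zero initial value. Thus $P=0$ near $z=0$. As $P$ is affine in $u$, both $H$ and $C$ vanish near $x=0$. ∎

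Next we describe $\mathcal L^0_k$. Let
$$E=\{t\mapsto\gamma(t)^T\ell\ :\ \ell\in\mathbb R^{n+m}\}.$$
This is an $(n+m)$-dimensional space of $\mathbb R^m$-valued functions, closed under differentiation. We regard elements of $E^{\otimes k}$ as functions $\theta(t_1,\dots,t_k)$ with values in $(\mathbb R^m)^{\otimes k}$. Permutations act on the variables and the tensor factors simultaneously.

**Lemma 4.3.** *For $k\ge2$, the space $\mathcal L^0_k$ is isomorphic to the space of $\theta\in E^{\otimes k}$ such that*

1. *$\theta$ is symmetric;*
2. *$\theta(t_1+s,\dots,t_k+s)=\theta(t_1,\dots,t_k)$ for all $s$;*
3. *$\theta=0$ whenever two of its arguments coincide.*

*Proof.* Let $\hat P$ be the symmetric $k$-linear form with $P(z)=\hat P(z,\dots,z)$, and put

$$\theta_{i_1\dots i_k}(t_1,\dots,t_k)=\hat P\big(\gamma_{i_1}(t_1),\dots,\gamma_{i_k}(t_k)\big).\tag{5}$$

Since the $\gamma_i(t)$ span $\mathbb R^{n+m}$, this is a bijection from the forms of degree $k$ onto the symmetric elements of $E^{\otimes k}$. Invariance of $P$ under $e^{s\hat A}$ is property 2. Further, $P$ is affine in $u$ if and only if $\theta(0,0,t_3,\dots,t_k)\equiv0$. Given properties 1 and 2, this is property 3. ∎

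Encoding quadratic relations by symmetric functions that vanish on diagonals is a device from representation theory [8]. Forms that are affine along all directions of a given variety occur in the theory of secant varieties [19]. In [1], the differential polynomials that are affine along all exponential directions are shown to be spanned by Wronskians, that is, Hankel minors. Step 1 below is closely related to these results, and ends with the classical Cayley–Sylvester count [20].

*Proof of Theorem 4.1.*

*Step 1: chains of integrators.* Let $\Pi_d$ be the space of polynomials of degree at most $d$, with $\Pi_d=0$ for $d<0$. For the system $x_i^{(n_i)}=u_i$ the space $E$ equals
$$E_0=\bigoplus_i\Pi_{n_i}\varepsilon_i,$$
with $\varepsilon_1,\dots,\varepsilon_m$ a basis of $\mathbb R^m$.

Property 3 says that $\theta=\Delta\psi$, where $\Delta=\prod_{a<b}(t_a-t_b)$ and $\psi$ is polynomial. The factor $\Delta$ is antisymmetric, is translation invariant, and has degree $k-1$ in each variable. Hence properties 1–3 hold if and only if
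$$\psi\in\Lambda^kV_k,\qquad V_k=\bigoplus_i\Pi_{d_i}\varepsilon_i,\qquad \sum_a\frac{\partial\psi}{\partial t_a}=0 .$$

The space $\Pi_d$ is the irreducible $\mathfrak{sl}_2$-module with weights $-d,-d+2,\dots,d$, and $d/dt$ is its lowering operator. The kernel of the lowering operator on $\Lambda^kV_k$ has dimension equal to the number of irreducible summands. Each summand has exactly one weight in $\{0,1\}$. The weights of $\Lambda^kV_k$ are the sums of $k$ entries of $M_k$. So the dimension is $\kappa_k$.

*Step 2: arbitrary linear systems.* Let $W_j\subset\mathbb R^m$ be the space of $j$-th Taylor coefficients of those elements of $E$ that are $O(t^j)$. Then $W_0=\mathbb R^m$, and $W_{j+1}\subset W_j$ because $E$ is closed under differentiation. For $j\ge1$,
$$\dim W_j=\operatorname{rank}[B,\dots,A^{j-1}B]-\operatorname{rank}[B,\dots,A^{j-2}B]=\#\{i:n_i\ge j\}.$$
Choose the basis $\varepsilon_i$ such that $W_j=\operatorname{span}\{\varepsilon_i:n_i\ge j\}$. Then $E$ has a basis of the form $t^j\varepsilon_i+O(t^{j+1})$, $0\le j\le n_i$.

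The tensor products of these basis elements have linearly independent leading terms. So the lowest homogeneous Taylor part of any nonzero $\theta\in E^{\otimes k}$ belongs to $E_0^{\otimes k}$. It inherits properties 1–3 from $\theta$. Filtering by the order of vanishing and using Step 1, we obtain $\dim\mathcal L^0_k\le\kappa_k$.

*Step 3: nonlinear systems.* Let $\mathcal L^{(k)}$ consist of those $P\in\mathcal L$ that are $O(|z|^k)$. The Taylor term of degree $k$ of such a $P$ is affine in $u$, and is annihilated by the linear part of $F$. Hence $\mathcal L^{(k)}/\mathcal L^{(k+1)}$ embeds in $\mathcal L_k^0$.

A term of degree one has the form $\ell^Tx$ with $\ell^T[A,\ B]=0$, and so vanishes. Thus $\mathcal L=\mathcal L^{(2)}$. By Step 2 the quotients vanish for $k>n_1+1$, so Lemma 4.2 gives $\mathcal L^{(n_1+2)}=0$. Therefore $\dim\mathcal L\le\sum_k\dim\mathcal L^0_k$. Applied to the linearization itself, this also gives $\mathcal L^0=\bigoplus_k\mathcal L^0_k$.

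*Step 4: conservative systems attaining the bound.* Consider

$$\dot q_j=jp_j,\qquad \dot p_j=-j(q_j-u),\qquad j=1,\dots,r.\tag{6}$$

This system is controllable and conservative, with $H_0=\frac12\sum_j(q_j^2+p_j^2)$ and $C_0=\sum_jq_j$. Its space $E$ consists of the trigonometric polynomials of degree at most $r$. Take $m$ decoupled systems (6), with $r=n_i/2$ for the $i$-th one, and complexify.

The components of $\theta$ are now Laurent polynomials in the $e^{\mathrm it_a}$. Properties 1 and 3 hold if and only if
$$\theta=\psi\prod_{a<b}\sin\frac{t_a-t_b}{2},$$
with $\psi$ in the $k$-th exterior power of the span of the functions $e^{\mathrm i\mu t/2}\varepsilon_i$, $\mu=-d_i,-d_i+2,\dots,d_i$. Property 2 selects the exterior products with $\sum\mu=0$. Every $\mu$ has the parity of $k+1$, so a sum of $k$ of them is never $1$. Hence $\dim\mathcal L_k^0=\kappa_k$. ∎

**Corollary 4.4.** *Among all single-input conservative systems with $r$ degrees of freedom and controllable linearization, the maximal number of linearly independent IOHD outputs is*
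$$\kappa(r)=\#\Big\{I\subset\{-r,\dots,r\}:\ |I|\ge2,\ \sum_{j\in I}j=0,\ I\text{ contains no two consecutive integers}\Big\}.$$
*Its first values are $1,3,6,13,25,54$, and $\kappa(r)^{1/r}\to(3+\sqrt5)/2$.*

*Proof.* Combine Proposition 3.1 and Theorem 4.1 with $n_1=2r$. Send entries $\mu_1<\dots<\mu_k$ of $M_k$ to the integers $j_a=(\mu_a+2a-k-1)/2$. This is a bijection onto the $k$-subsets of $\{-r,\dots,r\}$ without consecutive elements, and it halves the sum.

The number of such subsets of all sizes and sums is the Fibonacci number $\mathrm F_{2r+3}$. Hence $\bigoplus_{k\ge2}\Lambda^kV_k$ has dimension $\mathrm F_{2r+3}-2r-2$. It has $\kappa(r)$ irreducible summands, each of dimension $O(r^2)$. This gives the growth rate. ∎

**Example 4.5.** In (6) put $c_j=q_j+\mathrm ip_j$, $c_{-j}=\bar c_j$ and $c_0=0$. Form the Hermitian Toeplitz matrix $T=(c_{a-b})_{a,b=0}^r$, and let $\mathbf 1$ be the vector of ones. For constant $u$, the flow multiplies the $(a,b)$ entry of $T-u\mathbf 1\mathbf 1^T$ by $e^{-\mathrm i(a-b)t}$. This is a similarity transformation, so
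$$P=\det(T-u\mathbf 1\mathbf 1^T)=\det T-u\,\mathbf 1^T(\operatorname{adj}T)\mathbf 1$$
is a lossless pair of degree $r+1$. For $r=2$ it is
$$H=2(q_1^2-p_1^2)q_2+4q_1p_1p_2,\qquad C=4q_1q_2-q_2^2-(2p_1-p_2)^2 .$$
One checks directly that $\dot C=8q_1p_1+4q_1p_2-4q_2p_1$ and $\dot H=u\dot C$. By Proposition 3.1, the linear system (6) is near $0$ an IOHD system with Hamiltonian $H_0+H$ and nonlinear output $C_0+C$.

**Remark 4.6.** These nonlinear outputs rely on the absence of the Jacobi identity from (2). Suppose that a controllable linear conservative system satisfies (2) with $R=0$, and that $J$ obeys the Jacobi identity. Then $J$ is preserved by $Ax$, by the columns of $B$, and by their Lie brackets. These span all constant vector fields, so $J$ is constant. Since $J\nabla H=Ax$, it is invertible. Hence $H$ is quadratic and $C$ is linear.

**Remark 4.7.** The bound also holds for globally defined lossless pairs, provided every state is reachable from $0$ by a piecewise constant input. Indeed, suppose $(H,C)$ vanishes near $x$, and $x'$ is reached from $x$ with a constant input $u$. Then $P$ vanishes near $(x',u)$, because it is constant along the flow of $F$. Since $P$ is affine in $u$, the pair vanishes near $x'$. Thus a global pair is determined by its germ at $0$.

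## V. Converse results

We now ask what the existence of alternate outputs implies about the dynamics. Throughout this section (1) is conservative, with $m=1$ and controllable linearization. The eigenvalues of $A$ are then $\pm\mathrm i\omega_j$ with $0<\omega_1<\dots<\omega_r$, and
$$E=\operatorname{span}\{1,\ \cos\omega_jt,\ \sin\omega_jt\ :\ j=1,\dots,r\}.$$

**Proposition 5.1.**

*(a) If $\dim\mathcal L=\kappa(r)$, then $\omega_j=j\omega_1$ for all $j$.*

*(b) Put $\lambda_0=0$ and $\lambda_{\pm j}=\pm\omega_j$. If the sums $\lambda_a+\lambda_b$ with $a\le b$ and $a+b\ne0$ are pairwise distinct, then $\dim\mathcal L\le r$.*

*Proof.* (a) We may assume $r\ge2$. Since $\kappa_{r+1}=1$, equality in Theorem 4.1 gives a nonzero $\theta\in E^{\otimes(r+1)}$ with properties 1–3. This entire function is divisible by $\Delta$. The quotient is antisymmetric, and so is again divisible by $\Delta$. Thus $\theta=\Delta^2\chi$ with $\chi$ entire and symmetric.

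By Step 2 above, the lowest Taylor part of $\theta$ has degree at most $2r$ in each variable. As $\Delta^2$ already has degree $2r$ in each variable, $\chi(0)\ne0$.

Let $K$ be the unique element of $E$ of the form $t^{2r}+O(t^{2r+1})$. By uniqueness it is even. The elements of $E$ that are $O(t^{2r-2})$ form the space $E'$ with basis $K,K',K''$.

Divide $\theta(s,t,t_3,\dots,t_{r+1})$ by $\prod_{3\le a<b}(t_a-t_b)^2$, and let $t_3,\dots,t_{r+1}$ tend to $0$. The limit is
$$(s-t)^2(st)^{2r-2}\chi(s,t,0,\dots,0).$$
It belongs to $E\otimes E$, since this space is finite-dimensional. It is therefore a nonzero symmetric element of $E'\otimes E'$, and it vanishes for $s=t$. So $K,K',K''$ satisfy a nontrivial homogeneous quadratic relation.

The products $(K'')^2$, $K'K''$, $KK''$, $(K')^2$, $KK'$, $K^2$ vanish at $0$ to the orders $4r-4$, $4r-3$, $4r-2$, $4r-2$, $4r-1$, $4r$. Comparison of leading terms shows that the relation has the form
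$$KK''-\Big(1-\frac1{2r}\Big)(K')^2=\alpha KK'+\beta K^2 .$$
Since $K$ is even, $\alpha=0$.

Near $0$ write $K=w^{2r}$ with $w=t+O(t^2)$ analytic. The relation becomes $2r\,w''=\beta w$. Hence $w$ extends to $\mathbb R$, and $K=w^{2r}$ everywhere. Since $K$ is bounded, $w=\sin(\nu t)/\nu$ for some $\nu>0$. Then $K$ contains each of the frequencies $2\nu,4\nu,\dots,2r\nu$ with a nonzero coefficient. As $K\in E$, these are the $\omega_j$.

(b) Let $k\ge3$, and expand a function with properties 1–3 as
$$\theta=\sum\theta_{a_1\dots a_k}\,e^{\mathrm i(\lambda_{a_1}t_1+\dots+\lambda_{a_k}t_k)} .$$
Setting $t_1=t_2$ shows that $\theta_{a_1\dots a_k}=0$ unless $a_1+a_2=0$. By symmetry, any two indices of a nonzero coefficient sum to zero. For $k\ge3$ this forces all indices to be zero. So $\theta$ is constant, and hence zero. Therefore $\dim\mathcal L\le\kappa_2=r$. ∎

**Proposition 5.2.**

*(a) If an IOHD pair $(H,C)$ is not a multiple of $(H_0,C_0)$, then $H$ is a first integral of $\dot x=f(x)$ with $dH\wedge dH_0\not\equiv0$.*

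*(b) If (1) is linear, and $(H,C)$ is an IOHD pair on all of $\mathbb R^n$ with $H$ bounded from below, then $H$ is quadratic and $C$ is linear.*

*Proof.* We first show that for nonzero $P_k\in\mathcal L_k^0$ the form $H_k=P_k(\cdot,0)$ is nonzero, and takes both signs if $k\ge3$. By (5) and property 3,
$$P_k\Big(\sum_{a=1}^kc_a\gamma(t_a)\Big)=k!\,c_1\cdots c_k\,\theta(t_1,\dots,t_k).$$
The $u$-component of the argument is $\sum_ac_a$. Fix $t_1,\dots,t_k$ with $\theta\ne0$. Subject to $\sum_ac_a=0$, the product $c_1\cdots c_k$ can be made negative by taking exactly one $c_a$ negative. For $k\ge3$ it can be made positive by taking exactly two negative. This proves the claim.

(a) By Proposition 3.1 the pair is lossless, so $H$ is a first integral. Suppose $dH\wedge dH_0\equiv0$. By Lemma 4.2, $P$ has a lowest nonzero Taylor term $P_k\in\mathcal L^0_k$. By the claim, $H_k$ is the lowest term of $H$.

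It follows that $dH_k\wedge dG=0$, where $G$ is the quadratic part of $H_0$. So $H_k$ is constant on the ellipsoids $G=\text{const}$, and by homogeneity it does not change sign. Hence $k=2$ and $H_2=cG$ for some $c$.

The lossless pair $(H-cH_0,\ C-cC_0)$ satisfies the same wedge condition, but its Hamiltonian has no quadratic term. By the argument just given it must be zero, which contradicts the hypothesis.

(b) The volume argument of Proposition 3.1 applies to arbitrarily large ellipsoids, so the pair is lossless on $\mathbb R^n$. By Theorem 4.1 and Remark 4.7, $P$ is a polynomial whose homogeneous parts lie in the spaces $\mathcal L_k^0$. If its degree were $k\ge3$, the leading form $H_k$ would take negative values, and $H$ would be unbounded from below. ∎

By (a), the IOHD output is unique up to scale unless the unforced motion has a second first integral. By (b), the nonlinear outputs of Example 4.5 give passivity near the equilibrium, but only cyclo-passivity globally.

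**Example 5.3.** Consider the Kepler problem with thrust $b+u$ along a fixed axis, where $b\ne0$ is a small constant. Reduce it at unit angular momentum about that axis. Let $q_1>0$ be the distance to the axis, $q_2$ the height, and $\rho=(q_1^2+q_2^2)^{1/2}$. Up to additive constants,
$$H_0=\frac{p_1^2+p_2^2}{2}+\frac1{2q_1^2}-\frac1\rho-bq_2,\qquad C_0=q_2 .$$
There is a nondegenerate minimum near $q=(1,0)$, with $q_2\neq0$, which we take as the origin. The mixed derivative $-3q_1q_2/\rho^5$ of the potential is nonzero there, so the linearization is controllable.

The axial component of the Runge–Lenz vector is
$$\mathcal A=q_2(p_1^2+q_1^{-2})-q_1p_1p_2-q_2/\rho .$$
It satisfies the classical identity $\dot{\mathcal A}=-(b+u)q_1p_1$; see [17]. Hence
$$H=-\mathcal A-\tfrac12bq_1^2,\qquad C=\tfrac12q_1^2$$
is a second lossless pair. Both natural frequencies are close to $1$, so their ratio is not $1:2$. Proposition 5.1(a) gives $\dim\mathcal L<\kappa(2)=3$. Consequently every smooth IOHD output near this equilibrium is, up to a constant, a linear combination of $q_2$ and $q_1^2$.

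## VI. Conclusions and outlook

The set of IOHD outputs of a given dynamics depends strongly on dissipation. Under the strict Lyapunov inequality, every Hamiltonian has such an output locally. For a conservative system with controllable linearization, the outputs span a space of dimension at most $\kappa$. For a single input this bound is sharp, and equality requires a harmonic spectrum.

Several questions remain open. Proposition 2.1 does not cover a prescribed Hamiltonian whose Lyapunov inequality is only semidefinite, such as the energy of a damped mechanical system. Among conservative systems, sharpness of Theorem 4.1 has been shown only when all controllability indices are even. The nonlinear systems attaining the bound have not been classified. It would also be of interest to use the additional outputs in energy shaping designs such as [4], [16].
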